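# When do the Lovász-Schrijver relaxations of a random graph become tight?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Krauthgamer [FK03] proved that on the random graph $G_{n,1/2}$, the $r$th semidefinite relaxation of Lovász and Schrijver for maximum independent set has value roughly $\sqrt{n/2^r}$ when $r=o(\log n)$. They also proved that the relaxations reach the stable set polytope after $\Theta(\log n)$ rounds. Their formula points to round $\log_2 n$, whereas the known upper bound is $2\log_2 n$. We show that approximate and exact convergence occur at different times. For every fixed $\epsilon>0$, almost surely, the integrality gap (maximized over all nonnegative vertex weights) is polynomial in $n$ at round $(1-\epsilon)\log_2 n$ and is $1+o(1)$ at round $(1+\epsilon)\log_2 n$. The polytope itself is almost surely first reached between rounds $1.178\log_2 n$ and $1.578\log_2 n$.

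## 1 Introduction

Let $G(V,E)$ be a graph with $n$ vertices. A set of pairwise non-adjacent vertices is called *independent* (or *stable*), and $\alpha(G)$ is the largest size of such a set. The incidence vectors of the independent sets span the *stable set polytope* $\mathrm{STAB}(G)$. Maximizing a linear function over this polytope is the maximum weight independent set problem, which is NP-hard, and so one studies convex relaxations of it.

Our subject is the behavior of such relaxations on the random graph $G_{n,1/2}$, in which every pair of vertices is an edge independently with probability $1/2$. An event holds *almost surely* if its probability tends to 1 as $n\to\infty$. Logarithms are to base 2. Almost surely $\alpha(G_{n,1/2})=(2+o(1))\log n$.

**The Lovász-Schrijver relaxations.** Starting from the linear program given by the edge constraints, the operator $N_+$ of Lovász and Schrijver [LS91] generates relaxations
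$$N_+^0(G)\supseteq N_+^1(G)\supseteq\dots\supseteq \mathrm{STAB}(G).$$
There are two ways to measure their progress. The *integrality gap* $\gamma_r(G)$ is the least $\lambda\ge1$ with $N_+^r(G)\subseteq\lambda\cdot\mathrm{STAB}(G)$. It is the worst ratio, over all nonnegative weights, between the value of the relaxation and the true optimum. The *$N_+$-rank* of $G$ is the least $r$ with $\gamma_r(G)=1$.

The rank is at most $\alpha(G)$ [LS91], and Lipták and Tunçel [LT03] showed that it is at most $n/3$. Au and Tunçel constructed graphs of linear rank [AT23], and later graphs of rank exactly $n/3$ [AT25].

**Random graphs.** The first relaxation is at least as strong as the Lovász theta function. The value of that function on $G_{n,1/2}$ is almost surely $\Theta(\sqrt n)$ [Juh82]; see [FG25, PX26] for recent work on the leading constant. Feige and Krauthgamer [FK03] showed that the unweighted value of $N_+^r(G_{n,1/2})$ is roughly $\sqrt{n/2^r}$ for $r=o(\log n)$, and that the rank is $\Theta(\log n)$. For the stronger sum-of-squares hierarchy, a lower bound of $n^{1/2-o(1)}$ on the value is known for $o(\log n)$ rounds [BHK+19].

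The proof in [FK03] in fact places the rank between $(1-o(1))\log n$ and $(2+o(1))\log n$, and we know of no later improvement at either end. The worst-case examples do not directly give one. A random graph contains every graph on $(2-o(1))\log n$ vertices as an induced subgraph [BT81], but together with [AT25] this yields a rank of only $(2/3-o(1))\log n$.

The expression $\sqrt{n/2^r}$ falls to the size of $\alpha(G)$ at $r\approx\log n$. We ask whether this is the round at which the relaxation becomes tight, for every objective function and not just for the unweighted one.

**Our results.** For approximate tightness the answer is yes, even if the weights are chosen after seeing the graph.

**Theorem 1.1.** *For every fixed $0<\epsilon<1$, the random graph $G=G_{n,1/2}$ almost surely satisfies:*

*(a) $\gamma_r(G)\ge n^{\epsilon/3}$ for all $r\le(1-\epsilon)\log n$.*

*(b) $\gamma_r(G)\le 1+O\big((\log\log n)^2/\sqrt{\log n}\big)$ for all $r\ge(1+\epsilon)\log n$.*

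Part (a) is implicit in [FK03], and the new statement is (b). For exact tightness the answer is no. The general upper bound $\alpha(G)$ is not the right answer either.

**Theorem 1.2.** *Let*
$$c_1=\frac{6}{5+\log(16/15)}=1.17806\ldots,\qquad c_2=1+\frac1{\sqrt3}=1.57735\ldots$$
*For every fixed $\epsilon>0$, the $N_+$-rank of $G_{n,1/2}$ is almost surely between $(c_1-\epsilon)\log n$ and $(c_2+\epsilon)\log n$.*

Thus there are $\Omega(\log n)$ rounds during which the relaxation is within a factor $1+o(1)$ of the polytope but differs from it. The inequality that we show to be missing is a simple one, namely $\sum_{i\in U}x_i\le\alpha(G[U])$ for a set $U$ of $O(\log n)$ vertices. We do not determine the leading constant of the rank, nor prove that it exists.

**Techniques.** The standard tool for upper bounds is *contraction* [LS91], which spends one round to fix a vertex to 1 and discard its neighbors. It must succeed for every choice of vertex, and for this reason it does not suffice for Theorem 1.1(b). By [BT81], after $\log n$ badly chosen contractions the remaining graph can contain any prescribed graph on $0.9\log n$ vertices. Some graphs of that size keep a constant gap for $\Omega(\log n)$ more rounds [Sch08]. We prove an approximate contraction rule in which a set of vertices may be exempted, provided that the subgraph it induces has a small gap. A few applications of this rule keep the contractions away from the rare bad sequences.

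The lower bound in Theorem 1.2 comes from a rare subgraph. We show that almost all *stretched cliques*, a type of graph studied in [AT25], have rank close to a third of their size. There are so many of them that $G_{n,1/2}$ contains one with about $3.53\log n$ vertices, which is well beyond the size at which it contains any single prescribed graph.

**Organization.** Section 2 recalls the operator $N_+$ and the known facts that we use. Section 3 proves Theorem 1.1, and Section 4 proves Theorem 1.2.

**Preliminaries.** We write $L=\log n$. Asymptotic notation may hide constants that depend on $\epsilon$. For a graph $H$, we denote by $H[U]$ the subgraph induced on $U$ and by $\Delta(H)$ the maximum degree. The graph $H\ominus S$ is obtained by removing the vertices of $S$ and all their neighbors, and $H\ominus i$ stands for $H\ominus\{i\}$. For weights $w\ge0$, let $\alpha_w(H)$ be the maximum weight of an independent set.

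## 2 The matrix-cut operator $N_+$

### 2.1 Definitions

Let $H$ be a graph. We work with vectors indexed by $\{0\}\cup V(H)$, and denote the unit vectors by $e_0$ and $e_i$. Let $K_0$ be the cone defined by $0\le x_i\le x_0$ for every vertex $i$ and $x_i+x_j\le x_0$ for every edge $ij$. For $r\ge1$, the cone $K_r$ consists of the vectors $Ye_0$, where $Y$ ranges over the matrices such that:

(a) $Y$ is symmetric and positive semidefinite.

(b) $Y_{ii}=Y_{i0}$ for every vertex $i$.

(c) $Ye_i$ and $Y(e_0-e_i)$ belong to $K_{r-1}$ for every vertex $i$.

The $r$th relaxation is $N_+^r(H)=\{x:(1,x)\in K_r\}$.

For an independent set $I$, let $z_I=e_0+\sum_{i\in I}e_i$. Every $K_r$ is a convex cone that contains all the vectors $z_I$.

The integrality gap can be written as
$$\gamma_r(H)=\max\{w^Tx:\ x\in N_+^r(H),\ w\ge0,\ \alpha_w(H)=1\}.$$
It is non-increasing in $r$ and at most $|V(H)|$. For the graph with no vertices we set $\gamma_r=1$.

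### 2.2 Useful properties

Proofs of the following standard facts can be found in [FK03, Lemmas 2.1, 2.2 and A.13].

**Lemma 2.1.** *For every graph $H$ and every $r\ge0$:*

*(i) If $x\in N_+^r(H)$ and $0\le x'\le x$, then $x'\in N_+^r(H)$.*

*(ii) A vector that vanishes outside $U$ is in $N_+^r(H)$ if and only if its restriction to $U$ is in $N_+^r(H[U])$.*

*(iii) If $x\in N_+^r(H)$ and $x_i=1$, then $x$ vanishes on the neighbors of $i$, and its restriction to $H\ominus i$ is in $N_+^r(H\ominus i)$.*

In particular, passing to an induced subgraph increases neither $\gamma_r$ nor the rank.

**Lemma 2.2 (Lovász and Schrijver [LS91]).** *If $H\ominus i$ has $N_+$-rank at most $r$ for every vertex $i$, then $H$ has $N_+$-rank at most $r+1$.*

**Lemma 2.3 (Lipták and Tunçel [LT03]).** *A graph on $m$ vertices has $N_+$-rank at most $\lfloor m/3\rfloor$.*

## 3 The integrality gap in a random graph

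### 3.1 Lower bound on the gap

Fix $0<\delta<1/5$, let $c=\sqrt2(1+\delta)^{10}$, and suppose that $c^{r+1}\le\delta\sqrt n$. Lemma 3.1 of [FK03] and the union bound in the proof of their Lemma 3.2 give the following. The vector with all coordinates equal to $1/(c^{r+1}\sqrt n)$ lies in $N_+^r(G_{n,1/2})$, except with probability at most $n^{r+2}2^{-\delta' n/2^r}$, where $\delta'>0$ depends only on $\delta$.

*Proof of Theorem 1.1(a).* It suffices to consider $r=\lfloor(1-\epsilon)L\rfloor$. Choose $\delta$ with $10\log(1+\delta)\le\epsilon/20$. Then $c^{r+1}\le2n^{1/2-0.45\epsilon}$, so the statement above applies for large $n$. Its failure probability tends to 0 because $n/2^r\ge n^\epsilon$. Hence the unweighted value of the relaxation is almost surely at least $n^{0.45\epsilon}/2$, while $\alpha(G)=O(\log n)$. □

### 3.2 Upper bound on the gap

We begin with the approximate contraction rule. Lemma 3.3 then gives conditions on a graph that imply Theorem 1.1(b), and Lemma 3.4 verifies them for $G_{n,1/2}$.

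Part (a) of the next lemma is the argument of [LS91]. Part (b) allows an exempted set $U$.

**Lemma 3.1.** *Let $H$ have at most $n$ vertices, let $U\subseteq V(H)$, and let $g\ge1$. Assume that $\gamma_r(H[U])\le g$, and that $\gamma_r(H\ominus i)\le g$ for every $i\notin U$.*

*(a) If $U=\emptyset$, then $\gamma_{r+1}(H)\le g$.*

*(b) In general, $\gamma_{r+2t}(H)\le(1+2/t)g$ for every positive integer $t\ge\log\log n$.*

*Proof.* We may assume that $H$ has a vertex. Let $s\ge r$. Choose $w\ge0$ with $\alpha_w(H)=1$ and $x\in N_+^{s+1}(H)$ such that $X:=w^Tx$ equals $\gamma_{s+1}(H)$. Let $Y$ be a matrix as in Section 2.1 with $Ye_0=(1,x)$. Since $Y$ is positive semidefinite and $Y_{00}=1$,
$$X^2\le\sum_{i,j\in V(H)}w_iw_jY_{ij}.\tag{1}$$

If $x_i=0$, then column $i$ of $Y$ is zero. Otherwise $Ye_i=x_i\cdot(1,x^{(i)})$, where $x^{(i)}\in N_+^s(H)$ has $i$th coordinate 1. In all cases $w^Tx^{(i)}\le\gamma_s(H)$. If $i\notin U$, then Lemma 2.1(iii) and the inequality $\alpha_w(H\ominus i)\le1-w_i$ give
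$$w^Tx^{(i)}\le w_i+g(1-w_i)\le g.$$
Put $X_U=\sum_{i\in U}w_ix_i$. By (1), $X^2\le X_U\gamma_s(H)+(X-X_U)g$, that is,
$$X(X-g)\le X_U\,(\gamma_s(H)-g).\tag{2}$$
If $U=\emptyset$, the right side is 0, which proves (a).

For (b), Lemma 2.1 shows that the restriction of $x$ to $U$ is in $N_+^r(H[U])$, so $X_U\le g$. Let $y_s=\max\{0,\gamma_s(H)/g-1\}$. Then (2) yields
$$y_{s+1}(1+y_{s+1})\le y_s.$$
In particular $y_{s+1}\le\sqrt{y_s}$. Since $y_r\le n$, we get $y_{r+t}\le n^{2^{-t}}\le2$. For $s\ge r+t$ it follows that $y_{s+1}\le1$. Unless $y_{s+1}=0$, we then have
$$\frac1{y_{s+1}}\ge\frac1{y_s}+\frac1{1+y_{s+1}}\ge\frac1{y_s}+\frac12 .$$
Therefore $y_{r+2t}\le2/t$. □

From now on $n$ is large, all graphs have at most $n$ vertices, and
$$t=\lceil\sqrt L\,\rceil,\qquad k=\lceil(\log L)^2\rceil.$$
For a real $a\ge0$ and an integer $d\ge0$, call $H$ *$(a,d)$-tight* if
$$\gamma_{\lfloor a\rfloor+2td}(H)\le(1+2/t)^d.$$
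This property is preserved when $a$ or $d$ is increased. Lemmas 2.3 and 3.1 give three rules.

- **(R1)** A graph on $m$ vertices is $(m/3,0)$-tight.
- **(R2)** If $H\ominus i$ is $(a,d)$-tight for every $i$, then $H$ is $(a+1,d)$-tight.
- **(R3)** If $H[U]$ is $(a,d)$-tight, and so is $H\ominus i$ for every $i\notin U$, then $H$ is $(a,d+1)$-tight.

Their first consequence is that in a small graph only the subgraphs of low degree matter.

**Lemma 3.2.** *Let $0<\theta<1$ and let $H$ have $m$ vertices. Assume that every set $T$ with $\Delta(H[T])\le\theta|T|$ has at most $s$ vertices. If $(1-\theta/2)^dm<1$, then $H$ is $(s/3,d)$-tight.*

*Proof.* We use induction on $d$, noting that the assumption passes to induced subgraphs. If $d=0$, then $H$ has no vertices.

For $d\ge1$, let $U$ be the set of vertices of degree at most $\theta m/2$. For $i\notin U$, the graph $H\ominus i$ has at most $(1-\theta/2)m$ vertices, so it is $(s/3,d-1)$-tight by induction. If $|U|\le m/2$, the same holds for $H[U]$. Otherwise $\Delta(H[U])\le\theta|U|$, so $|U|\le s$ and $H[U]$ is $(s/3,0)$-tight by (R1). In both cases (R3) completes the step. □

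Given a constant $0<\eta<1$, call a set $T$ of vertices of $G$ *sparse* if $\Delta(G[T])\le\eta L$. Subsets of sparse sets are sparse.

**Lemma 3.3.** *Fix $0<\epsilon,\eta<1$ and let $n$ be sufficiently large. Assume that a graph $G$ on $n$ vertices satisfies:*

*(i) Every set $T$ with $\Delta(G[T])\le|T|/4$ has at most $20L$ vertices.*

*(ii) Every sparse set has at most $(2+2\epsilon)L$ vertices.*

*(iii) If $|S|\ge L$, then $G\ominus S$ has at most $L^3$ vertices.*

*(iv) For every $S$ with $|S|<L$ there is a set $U$ of at most $L^2$ vertices with the following property: every sparse $T\supseteq S$ with $|T|\ge(2+\epsilon)L-|S|$ has fewer than $k$ vertices outside $U$.*

*Then $\gamma_r(G)\le1+O\big((\log L)^2/\sqrt L\big)$ for all $r\ge(1+2\epsilon)L$.*

*Proof.* Call an independent set $S$ *ordinary* if every sparse $T\supseteq S$ satisfies $|T|\le(2+2\epsilon)L-|S|$. With
$$a(S)=(1+\epsilon)L-|S|,$$
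the condition says that $|T\setminus S|\le2a(S)$. Taking $T=S$ shows that $a(S)\ge0$ for ordinary $S$. The empty set is ordinary by (ii).

Let $\theta=\eta/20$, and let $d_0=O(\log L)$ be an integer with $(1-\theta/2)^{d_0}L^3<1$. We first show:

> (∗) If $S$ is ordinary, then every induced subgraph of $G\ominus S$ with at most $L^3$ vertices is $(a(S),d_0)$-tight.

Indeed, let $T$ be a set of vertices of $G\ominus S$ with $\Delta(G[T])\le\theta|T|$. By (i), $T$ is sparse. The set $S$ is independent and has no neighbor in $T$, so $S\cup T$ is sparse as well, and hence $|T|\le2a(S)$. Lemma 3.2 now gives (∗).

Let $b=\lfloor\epsilon L\rfloor$, which is at least $k$ for large $n$. We prove the following by induction on the integer $\mu\ge0$:

> If $S$ is ordinary and $|S|+\mu b\ge L$, then $G\ominus S$ is $(a(S),d_0+\mu k)$-tight.

When $|S|\ge L$, this follows from (iii) and (∗), which covers the case $\mu=0$. So assume $|S|<L$ and $\mu\ge1$. Let $U$ be the set given by (iv), and put $d'=d_0+(\mu-1)k$.

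Consider an independent set $S'$ obtained from $S$ by adding $b$ vertices, at least $k$ of them outside $U$. By (iv), every sparse $T\supseteq S'$ has
$$|T|<(2+\epsilon)L-|S|\le(2+2\epsilon)L-|S'|.$$
Thus $S'$ is ordinary, and $G\ominus S'$ is $(a(S)-b,d')$-tight by the induction hypothesis.

For $0\le l\le k$, let $S_l$ denote an arbitrary independent set obtained from $S$ by adding $l$ vertices outside $U$. We claim that $G\ominus S_l$ is $(a(S),d'+k-l)$-tight.

For $l=k$, every independent extension of $S_k$ by $b-k$ further vertices is a set $S'$ as above. The claim then follows by applying (R2) $b-k$ times.

For $l<k$, assume the claim for $l+1$, and apply (R3) to $G\ominus S_l$ with its vertices in $U$ exempted. These vertices induce an $(a(S),d_0)$-tight graph by (∗). Contracting any other vertex gives a graph of the form $G\ominus S_{l+1}$. This proves the claim, and the case $l=0$ completes the induction on $\mu$.

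Finally, take $S=\emptyset$ and $\mu=\lceil L/b\rceil=O(1)$. Then $G$ is $((1+\epsilon)L,d)$-tight with $d=O((\log L)^2)$. The lemma follows because $2td=o(L)$ and $(1+2/t)^d=1+O(d/t)$. □

Condition (iv) is verified by counting sequences of large sets, each of which brings in new vertices. Similar counts underlie the multi-set overlap arguments of Rahman and Virág [RV17] and of Wein [Wei22].

**Lemma 3.4.** *Fix $0<\epsilon<1$, and fix $0<\eta<1$ with $\eta\log(4e/\eta)\le\epsilon/8$. Then $G_{n,1/2}$ almost surely satisfies conditions (i)-(iv) of Lemma 3.3.*

*Proof.* For every integer $\tau\le4L$ we have
$$\sum_{d\le\eta L}\binom{\tau}{d}\le(1+\eta/4)^{\tau}(4/\eta)^{\eta L}\le(4e/\eta)^{\eta L}\le2^{\epsilon L/8}.\tag{3}$$

(i) A violating set of size $m>20L$ spans at most $m^2/8$ edges, which is at least $m^2/10$ below the expectation. By Hoeffding's inequality this has probability at most $e^{-m^2/25}\le e^{-0.8mL}$. There are at most $n^m\le e^{0.7mL}$ sets of size $m$, so the sum over $m$ tends to 0.

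(ii) Let $\tau=\lceil(2+\epsilon)L\rceil$. By (3), the expected number of sparse sets of size $\tau$ is at most $n^\tau\,2^{\tau\epsilon L/8}\,2^{-\tau(\tau-1)/2}=o(1)$.

(iii) For a fixed $S$ of size $\lceil L\rceil$, the probability that $G\ominus S$ has at least $m$ vertices is at most $\binom nm n^{-m}\le1/m!$. For $m=\lceil L^3\rceil$ this is $o(n^{-L-1})$, so a union bound applies. Enlarging $S$ only shrinks $G\ominus S$.

(iv) Let $|S|=j<L$ and $\tau=\lceil(2+\epsilon)L-j\rceil$. Note that $\tau\le4L$ and $\tau-j\ge k$.

Start with $U_0=S$. While $|U_{i-1}|\le L^2$, look for a sparse set $T_i\supseteq S$ of size exactly $\tau$ that has at least $k$ vertices outside $U_{i-1}$, and put $U_i=U_{i-1}\cup T_i$. If no such set exists, then $U=U_{i-1}$ is as required, since a larger violating set could be trimmed to size $\tau$. It therefore suffices to show that, almost surely, for no $S$ is there such a sequence $T_1,\dots,T_m$ ending with $|U_m|>L^2$.

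Let $x_i=|T_i\setminus U_{i-1}|$ be the number of new vertices at step $i$, so $k\le x_i\le\tau-j$. Given the earlier sets and $x_i$, the number of choices for $T_i$ is at most
$$n^{x_i}(L^2)^\tau\le2^{x_iL+8L\log L}.$$
The number of pairs in $T_i$ that contain a new vertex is
$$x_i\Big(\tau-\frac{x_i+1}2\Big)\ge x_i\cdot\frac{\tau+j-1}{2}\ge x_i\Big(L+\frac{\epsilon L}2-\frac12\Big).$$
These collections of pairs are disjoint for different $i$. By (3), at most $2^{x_i\epsilon L/8}$ outcomes on the $i$th collection are consistent with $T_i$ being sparse. Hence step $i$ contributes to the expected number of sequences a factor of at most
$$2^{\,8L\log L+x_i/2-3\epsilon Lx_i/8}\le2^{-\epsilon Lx_i/4},$$
where we used $x_i\ge(\log L)^2$.

There are at most $2^{2L^2}$ choices of $S$. The sum $X=\sum_ix_i$ is at least $L^2/2$, and at most $2^X$ sequences $(x_i)$ have sum $X$. The expected number of sequences is thus at most
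$$2^{2L^2}\sum_{X\ge L^2/2}2^{X-\epsilon LX/4}=o(1).\qquad\square$$

Theorem 1.1(b) follows from Lemmas 3.3 and 3.4, applied with $\epsilon/2$ in place of $\epsilon$.

## 4 The $N_+$-rank of a random graph

### 4.1 Lower bound on the rank

Lemma 4.1 gives a condition under which a small graph has large rank, and Lemma 4.2 shows that the condition is typical. Lemma 4.3 finds such a graph inside $G_{n,1/2}$.

By a *stretched clique of order $R$* we mean a graph on $R$ labeled triples $\{v_h,p_h,q_h\}$, $1\le h\le R$, with the following properties.

- **(S1)** The neighbors of $v_h$ are exactly $p_h$ and $q_h$, and these two are non-adjacent.
- **(S2)** For $h\ne h'$ there is at least one edge between $\{p_h,q_h\}$ and $\{p_{h'},q_{h'}\}$.

As in [AT25], we call $v_h$ a *hub* and call $p_h,q_h$ *wings*. An independent set takes two vertices from a triple only by taking both wings, and by (S2) it can do so in at most one triple. The independence number is therefore $R+1$.

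Call a stretched clique *$\kappa$-rich* if every set of $\kappa$ indices contains distinct $h,h',h''$ such that $p_h$ has no neighbor in $\{p_{h'},q_{h'}\}$ and $q_h$ has no neighbor in $\{p_{h''},q_{h''}\}$.

The next proof perturbs the moment matrix of the maximum independent sets, an idea that we take from Au and Tunçel [AT25]. In our version the perturbation has a single negative term, which stays on the set of hubs throughout the induction. Richness is all that this requires.

**Lemma 4.1.** *Let $H$ be a $\kappa$-rich stretched clique of order $R\ge\kappa$. Then the inequality $\sum_ix_i\le R+1$ is not valid for $N_+^{R-\kappa}(H)$.*

*Proof.* Let $B$ be the set of hubs, which is independent and has size $R$. For $Z\subseteq V(H)$, let $\mathcal F_Z$ be the family of independent sets $I$ of size $R+1$ with $I\cap Z=B\cap Z$, and let
$$s_Z=\sum_{I\in\mathcal F_Z}z_I.$$
We prove by induction on $r$ that
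$$|Z|+r\le R-\kappa\quad\Longrightarrow\quad Ms_Z-z_B\in K_r\ \text{ for all sufficiently large }M.\tag{4}$$
The lemma is the case $Z=\emptyset$. Indeed, the linear form $(R+1)x_0-\sum_{i\in V(H)}x_i$ vanishes on $s_\emptyset$ and equals 1 on $z_B$, so it is negative on $Ms_\emptyset-z_B$.

*A linear relation.* Let $|Z|\le R-\kappa$. At least $\kappa$ triples are disjoint from $Z$. Choose $h,h',h''$ among them as in the definition of richness, and write $v=v_h$. For an index $g$, let $B_g=B-v_g+p_g+q_g$. The five sets
$$I_1=B_h,\quad I_2=B_{h'},\quad I_3=B_{h''},\quad I_4=B_{h'}-v+p_h,\quad I_5=B_{h''}-v+q_h$$
are distinct members of $\mathcal F_Z$. We have $z_{I_2}-z_{I_4}=e_v-e_{p_h}$ and $z_{I_3}-z_{I_5}=e_v-e_{q_h}$. Therefore
$$y:=z_{I_1}+z_{I_2}+z_{I_3}-z_{I_4}-z_{I_5}=z_B+e_v.\tag{5}$$

*The case $r=0$.* Since $H$ has no isolated vertex, $K_0$ is defined by the nonnegativity and edge constraints. Let $u^Tx\ge0$ be one of them. If $u^Ts_Z>0$, then it holds at $Ms_Z-z_B$ for large $M$.

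Otherwise $u^Tz_I=0$ for all $I\in\mathcal F_Z$, and (5) gives $u^Tz_B=-u_v$. We need $u^Tz_B\le0$. This is clear if $u_v\ge0$. If $u_v<0$, then $u$ is the constraint of an edge at $v$, and $u^Tz_B=0$ because $v\in B$.

*The inductive step.* Let $r\ge1$ and $A=B-v$. By (5), $z_A=2z_B-y$. Define
$$Y=M\sum_{I\in\mathcal F_Z}z_Iz_I^T+z_Az_A^T-3z_Bz_B^T.$$
We check conditions (a)-(c) of Section 2.1.

(a) The matrix is symmetric. For a vector $u$, put $\xi=u^Tz_B$ and $\zeta=u^Ty$. The last two terms of $Y$ contribute to $u^TYu$ the amount
$$(2\xi-\zeta)^2-3\xi^2=(\xi-2\zeta)^2-3\zeta^2\ge-3\zeta^2\ge-15\sum_{l=1}^5(u^Tz_{I_l})^2,$$
where the last step is the Cauchy-Schwarz inequality. Hence $Y$ is positive semidefinite for $M\ge15$.

(b) This condition is linear, and every matrix $z_Iz_I^T$ satisfies it.

(c) Fix a vertex $i$. The vector
$$Ye_0=M\sum_{I\in\mathcal F_Z}z_I+z_A-3z_B$$
splits into $Ye_i$, which collects the terms whose set contains $i$, and $Y(e_0-e_i)$, which collects the others. The part without the term of $B$ is a nonnegative combination of vectors of independent sets, so it is in $K_{r-1}$. The other part is $Ms_{Z\cup\{i\}}-3z_B$, possibly plus $z_A$. For large $M$ it is in $K_{r-1}$ by the induction hypothesis for $Z\cup\{i\}$.

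We conclude that $Ye_0=Ms_Z-y-z_B$ belongs to $K_r$ for large $M$. By (5), $s_Z+y$ is a nonnegative combination of vectors of independent sets. Adding it gives $(M+1)s_Z-z_B\in K_r$, which proves (4). □

**Lemma 4.2.** *A uniformly random stretched clique of order $R$ is $2\lceil10\log R\rceil$-rich with probability $1-o(1)$ as $R\to\infty$.*

*Proof.* For each pair of indices, the four pairs of wings between them take one of the 15 patterns allowed by (S2). These patterns are uniform and independent. In particular, a given wing has no neighbor among the wings of another given triple with probability $1/5$.

Let $l=\lceil10\log R\rceil$. Fix $2l$ indices and split them into halves $J_1$ and $J_2$. For $h\in J_1$, the probability that $J_2$ lacks a suitable $h'$ or a suitable $h''$ is at most $2(4/5)^l\le2R^{-3}$. When both exist, they are distinct by (S2). These events are independent for different $h\in J_1$. A union bound over the sets of indices bounds the failure probability by $R^{2l}(2R^{-3})^l=o(1)$. □

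**Lemma 4.3.** *Fix $0<\delta<1$ and let $R=\lfloor(1-\delta)c_1L\rfloor$. Almost surely, $G_{n,1/2}$ has an induced subgraph that is a $2\lceil10\log R\rceil$-rich stretched clique of order $R$.*

*Proof.* Let $V_0$ be the set of $m=3R$ labels, and let $\beta=\log(16/15)$. Call an injection $\varphi:V_0\to V$ *good* if the graph it induces on $V_0$ satisfies (S1) and (S2). This is an intersection of independent events of two kinds:

- one of probability $1/2$ for each pair of labels that lies inside a triple or contains a hub;
- one of probability $2^{-\beta}$ for each pair of indices.

Let $\pi$ be the probability that $\varphi$ is good, and let $X$ be the number of good injections. Then $\mathbb EX=(1-o(1))n^m\pi$.

Consider two injections $\varphi,\psi$, and let $W=\psi^{-1}(\varphi(V_0))$. Suppose that $W$ consists of $aR$ hubs and $bR$ wings, so $0\le a\le1$ and $0\le b\le2$. Among the events required of $\psi$, discard those that involve a pair inside $W$. The remaining events are independent of whether $\varphi$ is good.

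At most $|W|$ of the discarded events concern pairs inside a triple, and at most $(a^2/2+ab)R^2$ concern other pairs containing a hub. At most $\min(b,1)^2R^2/2$ of them are of the second kind. Hence
$$\Pr[\psi\text{ is good}\mid\varphi\text{ is good}]\le\pi\cdot2^{|W|+f(a,b)R^2},\qquad f(a,b)=\frac{a^2}2+ab+\frac\beta2\min(b,1)^2.$$

We claim that
$$f(a,b)\le\frac{5+\beta}6\,(a+b)=\frac{a+b}{c_1}.\tag{6}$$
The function $f$ is convex in $a$ for fixed $b$. For fixed $a$, it is convex in $b$ on each of $[0,1]$ and $[1,2]$. It therefore suffices to check (6) for $a\in\{0,1\}$ and $b\in\{0,1,2\}$. Equality holds at $(0,0)$ and $(1,2)$, and the other four cases are strict.

By (6), $f(a,b)R^2\le|W|R/c_1\le(1-\delta)L|W|$. Given $\varphi$ and $W$, there are at most $m^{|W|}n^{m-|W|}$ choices of $\psi$. Thus
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le(1+o(1))\sum_{W\subseteq V_0}\big(2mn^{-\delta}\big)^{|W|}=(1+o(1))\big(1+2mn^{-\delta}\big)^m=1+o(1).$$
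By Chebyshev's inequality, almost surely $X\ge\mathbb EX/2$.

Conditioned on $\varphi$ being good, the graph it induces is a uniformly random stretched clique. By Lemma 4.2, the expected number of good injections whose graph is not rich is $o(\mathbb EX)$. By Markov's inequality there are almost surely fewer than $\mathbb EX/2$ of them, so some good injection gives a rich graph. □

By Lemmas 4.1 and 4.3, the random graph almost surely has an induced subgraph of rank at least $(1-\delta)c_1L-O(\log L)$. The rank of $G_{n,1/2}$ is at least as large, by Lemma 2.1. Taking $\delta$ small proves the lower bound in Theorem 1.2.

### 4.2 Upper bound on the rank

We show that large rank forces a pattern of non-edges, and then that a random graph does not contain this pattern.

**Lemma 4.4.** *If $G$ has $N_+$-rank at least $R$, then it has distinct vertices $v_j,p_j,q_j$ ($1\le j\le R$) such that none of $v_j,p_j,q_j$ is adjacent to $v_i$ whenever $i<j$.*

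*Proof.* Let $H_0=G$. By Lemma 2.2 we can successively choose $v_j\in V(H_{j-1})$ so that $H_j=H_{j-1}\ominus v_j$ has rank at least $R-j$, for $j=1,\dots,R$.

By Lemma 2.3, $H_{j-1}$ has at least $3(R-j+1)$ vertices. Exactly $R-j+1$ of them are among $v_1,\dots,v_R$, so at least $2(R-j+1)$ are not. Going through $j=R,R-1,\dots,1$, we can therefore choose $p_j,q_j\in V(H_{j-1})$ that differ from all the $v_i$ and from the $2(R-j)$ vertices already chosen. No vertex of $H_{j-1}$ is adjacent to any of $v_1,\dots,v_{j-1}$. □

**Lemma 4.5.** *For every fixed $c>c_2$, almost surely $G_{n,1/2}$ has no vertices as in Lemma 4.4 with $R=\lfloor cL\rfloor$.*

*Proof.* Let $J=\lceil L\rceil$. Keep all the vertices $v_j$, and keep $p_j,q_j$ only for $j>J$. This leaves $R+2(R-J)=(3c-2)L+O(1)$ vertices. The number of pairs among them that are required to be non-edges is
$$\binom R2+2\sum_{j=J+1}^R(j-1)=\Big(\frac{3c^2}2-1\Big)L^2+O(L).$$
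The logarithm of the expected number of such configurations is therefore at most
$$\Big(3c-1-\frac{3c^2}2\Big)L^2+O(L)=\frac{1-3(c-1)^2}2\,L^2+O(L).$$
This tends to $-\infty$ because $c>1+1/\sqrt3$. □

Lemmas 4.4 and 4.5 give the upper bound in Theorem 1.2, completing its proof.
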